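\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\alg}{\textsc{Relaunch}}
\newcommand{\collect}{\textsc{Collect}}
\newcommand{\erase}{\textsc{ErasureHead}}

\title{\alg: Distributed Gradient Descent in Optimal Time Using Adaptive Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the time that $n$ straggling workers need to minimize a smooth Polyak--\L{}ojasiewicz average of $n$ functions, when each worker stores $c$ of the functions and delays are shifted exponential with rate $\lambda\le1$. In this model, Wang, Charles and Papailiopoulos bounded the runtime of approximate gradient coding down to a noise floor. Our method, \alg, improves their bound by a factor of order $c$ with the same storage, and it has no noise floor. At high accuracy, and without smoothness of the individual functions, its time per step is of order $1/\lambda+\log^*n+\log n/(c\lambda)$. We prove a matching lower bound on the total runtime of all protocols in the model, including coded, asynchronous and variance-reduced ones. The matching bounds also give the dependence on the target accuracy, the heterogeneity of the data and the smoothness of the individual functions.
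\end{abstract}

\section{Introduction}

When a gradient computation is spread over many machines, a synchronous step lasts as long as its slowest part. Gradient coding \cite{tandon} protects against such \emph{stragglers} by having each worker compute $c$ gradients, so that a subset of the workers determines the full sum. Approximate gradient codes \cite{raviv,charles} wait for fewer workers and accept an error in the sum. Redundancy makes each worker slower and errors make each step less useful, so such schemes should be compared by their total time to reach a given accuracy.

Wang, Charles and Papailiopoulos \cite{wcp} made this comparison for their method \erase. Let $f=\frac1n\sum_if_i$ be $\beta$-smooth and satisfy the Polyak--\L{}ojasiewicz (PL) condition with constant $\mu$. Let $\sigma$ bound the gradients of the $f_i$, let $\Delta$ bound the initial error, and put $\kappa=\beta/\mu$. They consider $n$ workers with shifted exponential delays of rate $\lambda=1/c$. We measure time in units of one undelayed gradient evaluation, which multiplies their times by $n$. If the master waits for a fraction $\delta$ of the workers, their main runtime result \cite[Theorem 3]{wcp} is a bound of order
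\begin{equation}\label{eq:source}
\kappa\log\frac{\Delta}{\epsilon}\cdot\Big(c^2\log\frac1{1-\delta}+c^2\Big),
\qquad\text{valid for }\ \epsilon\ge\epsilon_0:=\frac{3ce^{-c\delta}\sigma^2}{\mu n}.
\end{equation}
Below $\epsilon_0$, the best bound in that theorem is the one for exact gradient coding, with time of order $c\log(n/c)+c$ per step. They suggest variance reduction as a possible improvement. This leaves open how fast any method can be with the same workers and storage.

\subsection{Our Contributions}

\paragraph{A faster method with no noise floor.}
In \alg, a worker stores $c$ functions but works on one at a time. The master repeatedly moves workers to the gradients that are still missing, and it collects only as many gradients as the current accuracy requires. The method reaches every accuracy $\epsilon$ in $O(\kappa\log(\Delta/\epsilon))$ steps (Theorem \ref{thm:conv}). Its runtime is given in Theorem \ref{thm:upper} and compared with \cite{wcp} in Table \ref{tab}.

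\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Order of the bound on time per step & Accuracy\\
\midrule
Uncoded gradient descent \cite{wcp} & $c\log n$ & any\\
Exact gradient coding \cite{tandon,wcp} & $c\log(n/c)+c$ & any\\
\erase{} \cite{wcp} & $c^2\log(1/(1-\delta))+c^2$ & $\epsilon\ge\epsilon_0$\\
\alg & $c$ & $\epsilon\ge\epsilon_0$\\
\alg & $c+\log n$ & any\\
\bottomrule
\end{tabular}
\caption{Storage $c$ and $\lambda=1/c$, with no smoothness assumed of the individual $f_i$.}
\label{tab}
\end{table}

\paragraph{A matching lower bound.}
Theorem \ref{thm:lower} shows that no protocol in the model is faster by more than an absolute constant. The two theorems cover all $1\le c\le n$ and $0<\lambda\le1$, once $\kappa$ and $\Delta/\epsilon$ exceed an absolute constant. They also allow a mean-square smoothness bound $L\ge\max\{\beta,\sqrt n\mu\}$ on the $f_i$, where $L=\infty$ is the setting of \cite{wcp}. For all sufficiently small $\epsilon$, they say that the optimal runtime is of order $\kappa\log(\Delta/\epsilon)$ times
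\begin{equation}\label{eq:limit}
\begin{cases}
1+\dfrac{L}{\lambda\beta\sqrt n}, & L\le\sqrt n\beta,\\[3mm]
\dfrac1\lambda+\log^*m+\dfrac{\log m}{c\lambda}\quad\text{with } m=\min\Big\{n,\dfrac{L^2}{n\beta^2}\Big\}, & L\ge\sqrt n\beta.
\end{cases}
\end{equation}
Here $\log^*m$ is the number of times that $\log$ must be applied to bring $m$ down to at most $1$. In the first case, variance reduction makes replication unnecessary at high accuracy. At the other extreme, take $L=\infty$ and $\lambda=1$. Without replication, the factor $\log n$ paid by plain gradient descent is then unavoidable. Storage $c=\lceil\log n\rceil$ reduces it to $\log^*n$, and no amount of storage reduces it further.

\subsection{Related Work}

Later work on approximate gradient coding has studied the trade-off between load and decoding error \cite{wls}, convergence under random and adversarial stragglers \cite{bitar,glasgow}, and communication costs \cite{munim,song}. Pipelined gradient coding \cite{su} evaluates one stored function per step and reuses stale gradients. Its linear rate assumes that the noise and staleness errors are bounded relative to the gradient norm. DSAG \cite{dsag} combines straggler tolerance with variance reduction. To our knowledge, this literature has no lower bound on the total optimization time of arbitrary protocols.

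Backup copies of unfinished tasks were already used in MapReduce \cite{mapreduce}. Wang, Joshi and Wornell \cite{wjw} analyze killing and replicating stragglers under shifted exponential delays. Amiri and G\"und\"uz \cite{amiri} study the time to collect a given number of distinct gradients, and Buyukates et al.\ \cite{buyukates} let workers store more data than they process. Iterated logarithms are known to arise from repeated reallocation in parallel algorithms \cite{gmv,mackenzie}. We carry out this reallocation under a storage limit, while keeping the collected sample exactly uniform. Our outer loop combines SARAH \cite{sarah} with the table of SAGA \cite{saga}, as does \cite{zerosarah}, and uses the descent inequality of \cite{page}.

Optimal time complexities are known for other models of parallel optimization, mostly with deterministic worker speeds \cite{tr,freya}. Begunov and Tyurin \cite{bt} show that synchronous SGD is within a logarithmic factor of optimal in several regimes with random times. These results do not treat a variable amount of storage.

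Oracle lower bounds under the PL condition appear in \cite{yue,bai,peng}. The closest is that of Peng, Tang and Jia \cite{peng}, and our hard instance has the same outline as theirs. It is a gated chain of blocks with decreasing scales, each block hides a vector in the average of the components, and the first closed gate yields the PL inequality. They show that a block requires up to a constant fraction of the components. That is too few to make stragglers matter, so we prove that all but a prescribed small fraction are required. We also need bounded heterogeneity, for which we adapt the idea of confining the noise to the front of the chain \cite{arjevani}. The use of a bounded radial map comes from \cite{carmon}.

\section{Problem Setup}

There are $n\ge2$ workers, a master, and differentiable \emph{components} $f_1,\dots,f_n$ on a Euclidean space of any finite dimension. We minimize $f=\frac1n\sum_if_i$, whose minimum value is $f^*$. The letter $C$ denotes an absolute constant that may change from line to line, and $O(\cdot)$, $\Omega(\cdot)$ hide only absolute constants.

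\begin{definition}
Let $\beta\ge\mu>0$, $\sigma,\Delta>0$ and $L\in(0,\infty]$. The class $\mathcal F$ consists of the instances with $f(0)-f^*\le\Delta$ such that, for all $x,y$,
\begin{gather}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\beta2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\ge2\mu(f(x)-f^*),\label{eq:A1}\\
\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2,\label{eq:A2}\\
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.\label{eq:A3}
\end{gather}
Condition \eqref{eq:A3} is omitted when $L=\infty$.
\end{definition}

\emph{Throughout, we assume $L\ge\max\{\beta,\sqrt n\mu\}$.} We write $\kappa=\beta/\mu$ and $\Lambda=L^2/\beta^2\ge1$.

\begin{remark}
The assumption $\|\nabla f_i\|\le\sigma$ of \cite{wcp} implies \eqref{eq:A2}. A lower bound needs the weaker form, because a PL function with globally bounded gradient is constant. Indeed, such a function is bounded above. Ekeland's principle then gives points along which $f\to\sup f$ and $\nabla f\to0$, so $\sup f=f^*$.
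\end{remark}

Fix an integer $1\le c\le n$ and a straggling parameter $0<\lambda\le1$.

\begin{definition}
A \emph{protocol} first places at most $c$ components on each worker, without seeing the instance. At any time, the master may send a worker a \emph{job}. A job of size $p$ is a list of $p$ pairs $(i,x)$ with $f_i$ stored on that worker. It returns all the values $f_i(x)$ and $\nabla f_i(x)$ together, after time
\[
p\,(1+E/\lambda),
\]
where $E$ is a fresh standard exponential variable. A worker runs one job at a time. The master may cancel a job, which then returns nothing. Its decisions may depend on private coins and on everything observed so far, with finitely many decisions in any bounded time interval. The \emph{runtime} is the time at which it outputs a point $\hat x$. The protocol is \emph{$\epsilon$-accurate} if $\EE[f(\hat x)-f^*]\le\epsilon$ on every instance in $\mathcal F$.
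\end{definition}

This is the delay law of \cite{lee,wcp}. As in \cite{wcp}, there is no separate charge for communication, and abandoned work does not delay the next job. The master receives every value computed in a job, so it can simulate any encoding of those values.

We use the following functions of a real parameter $b\ge0$:
\begin{gather}
k(b)=\max\Big\{1,\Big\lceil\frac{nb}{n+b}\Big\rceil\Big\},\qquad m(b)=\min\{n,\max\{1,b/n\}\},\notag\\
\tau(b)=1+\log^*m(b)+\frac1\lambda\Big(\frac{1+\min\{b,n\}}{n}+\frac{\log m(b)}{c}\Big).\label{eq:tau}
\end{gather}
We will see that $k(b)$ distinct components are worth about $b$ independent samples, and that $\tau(b)$ is the optimal time to collect them. The function $\tau$ is nondecreasing and is affine on $[0,n]$. It also satisfies
\begin{equation}\label{eq:doubling}
\tau(4b)\le C\tau(b).
\end{equation}
This is clear if $4b\le n$. Otherwise it follows from $\tau(b)\ge1+1/(4\lambda)$ and $m(4b)\le4m(b)$.

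For an error level $u>0$, set
\begin{equation}\label{eq:B}
r(u)=\frac{\sigma^2}{\mu u},\qquad s_*=\max\{n,\Lambda\},\qquad s(u)=\min\{r(u),s_*\},\qquad B(u)=\min\big\{s(u),\sqrt{\Lambda s(u)}\big\}.
\end{equation}
When $L=\infty$, we simply have $B=s=r$.

Our placement is an expander. It lets us give every missing component the same number of workers, whichever components are missing. Let
\[
D(j)=\max\big\{1,\lfloor\min\{c,n/j\}/16\rfloor\big\}\ \ge\ \min\{c,n/j\}/32.
\]

\begin{lemma}\label{lem:place}
There is a placement with the following property. For each nonempty $U\subseteq[n]$, there are pairwise disjoint sets $W_i$, $i\in U$, of $D(|U|)$ workers each, such that every worker in $W_i$ stores $f_i$.
\end{lemma}
\begin{proof}
If $c<32$, then $D\equiv1$ and we put $f_i$ on worker $i$. Otherwise, draw independent uniform permutations $\pi_1,\dots,\pi_c$ of $[n]$ and put $f_i$ on workers $\pi_1(i),\dots,\pi_c(i)$. Let $\mathcal N(U)$ be the set of workers that store a member of $U$. We always have $|\mathcal N(U)|\ge|U|$.

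For $1\le j\le n/c$, let $w=\lfloor cj/8\rfloor$, so that $j\le w\le n/8$. The probability that some set of size $j$ has $|\mathcal N(U)|\le w$ is at most
\[
\binom nj\binom nw\Big(\frac wn\Big)^{cj}\le\Big(\frac{en}w\Big)^{2w}\Big(\frac wn\Big)^{8w}\le(e^28^{-6})^w\le4^{-j}.
\]
These bounds sum to less than $1$. Hence some placement has $|\mathcal N(U)|\ge c|U|/8$ whenever $|U|\le n/c$. A larger set contains one of size $\lfloor n/c\rfloor\ge n/(2c)$, so it has $|\mathcal N(U)|\ge n/16$. Thus $|\mathcal N(U')|\ge D(|U|)\,|U'|$ for all $U'\subseteq U$. Apply Hall's theorem to $D(|U|)$ copies of each element of $U$.
\end{proof}

Algorithms \ref{alg:collect} and \ref{alg:main} use this placement. When $L=\infty$, Algorithm \ref{alg:main} has $K=1$ and never fills its table $(h_i)$. It is then gradient descent with a sample that grows as the error falls.

\begin{algorithm}[ht]
\caption{$\collect(b)$ at a point $x$}\label{alg:collect}
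\begin{algorithmic}[1]
\STATE $U\gets[n]$
\LOOP
\STATE Begin a phase: set $j\gets|U|$, cancel all jobs, and choose $(W_i)_{i\in U}$ by Lemma \ref{lem:place}
\STATE For each $i\in U$, send the job $(i,x)$ to every worker in $W_i$
\STATE Remove $i$ from $U$ when its first copy returns
\STATE As soon as $n-|U|=k(b)$, stop and return $S=[n]\setminus U$ with its gradients
\STATE End the phase once it has lasted at least $2$ time units and $|U|\le j/2$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x_0\gets0$, $u\gets\Delta$, and $h_i\gets0$ for all $i$
\WHILE{$u>\epsilon/2$}
\STATE $s\gets s(u)$ and $K\gets\max\{1,\lceil\sqrt{s/\Lambda}\,\rceil\}$
\STATE If $r(u)\ge s_*$ for the first time: $S\gets\collect(r(u))$ at $x_0$, and $h_i\gets\nabla f_i(x_0)$ for $i\in S$
\STATE $S\gets\collect(68s)$ at $x_0$, and $g_0\gets\frac1n\sum_ih_i+\frac1{|S|}\sum_{i\in S}(\nabla f_i(x_0)-h_i)$
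\STATE If $r(u)\ge s_*$: $h_i\gets\nabla f_i(x_0)$ for $i\in S$
\STATE $x_1\gets x_0-g_0/(2\beta)$
\FOR{$t=1$ \TO $K-1$}
\STATE $S\gets\collect(4K\Lambda)$ at the two points $x_t,x_{t-1}$
\STATE $g_t\gets g_{t-1}+\frac1{|S|}\sum_{i\in S}(\nabla f_i(x_t)-\nabla f_i(x_{t-1}))$, and $x_{t+1}\gets x_t-g_t/(2\beta)$
\ENDFOR
\STATE $x_0\gets x_K$ and $u\gets(1-K/(8\kappa))u$
\ENDWHILE
\STATE Output $x_0$
\end{algorithmic}
\end{algorithm}

To run \collect{} at two points, we use jobs of size $2$ and phases of minimum length $4$. This doubles all times and changes nothing else.

\section{Convergence Analysis}

We first compute the moments of a collected sample. We then analyze one pass through the while loop, which we call an \emph{epoch}.

\begin{lemma}\label{lem:moments}
Let $b>0$ and let $S$ be the output of $\collect(b)$. Then $\PP[i\notin S]\le n/b$ for each $i$. If $y_1,\dots,y_n$ are fixed before the call and have mean $\bar y$, then their mean $\bar y_S$ over $S$ satisfies
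\[
\EE[\bar y_S]=\bar y,\qquad \EE\|\bar y_S-\bar y\|^2\le\frac2{bn}\sum_i\|y_i-\bar y\|^2\le\frac2{bn}\sum_i\|y_i\|^2.
\]
\end{lemma}
\begin{proof}
Consider a phase that begins with $|U|=j$. The sets $W_i$ are disjoint and of equal size, so the first return times of the members of $U$ are independent copies of
\begin{equation}\label{eq:iid}
1+\frac{E}{\lambda D(j)}.
\end{equation}
The law of the process $U$ is therefore invariant under permutations of $[n]$, although the placement need not be. Ties have probability zero, so $S$ is a uniform subset of size $k=k(b)$. The variance of its mean is $\frac{n-k}{k(n-1)}\cdot\frac1n\sum_i\|y_i-\bar y\|^2$. Finally, $k\ge nb/(n+b)$ gives both $\frac{n-k}{kn}\le\frac1b$ and $1-\frac kn\le\frac nb$.
\end{proof}

The sequences of values of $u$, $s$ and $K$ are deterministic. Since $L\ge\sqrt n\mu$, we have $s/\Lambda\le\kappa^2$. Hence
\begin{equation}\label{eq:K}
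K-1\le\kappa,\qquad K\le2\kappa.
\end{equation}
Within an epoch, write $\Delta_t=\EE[f(x_t)-f^*]$ and $V_t=\EE\|g_t-\nabla f(x_t)\|^2$.

\begin{lemma}\label{lem:epoch}
In every epoch,
\[
\Delta_K+\frac\beta{8K}\EE\|x_K-x_0\|^2\le\Big(1-\frac K{4\kappa}\Big)\Delta_0+\frac K{4\beta}V_0.
\]
\end{lemma}
\begin{proof}
Let $q=1-1/(2\kappa)$, $Z_t=\EE\|x_{t+1}-x_t\|^2$ and $Z=\sum_{t<K}Z_t$. Smoothness and the identity $2\langle a,g\rangle=\|a\|^2+\|g\|^2-\|a-g\|^2$ give
\[
f(x_{t+1})\le f(x_t)-\frac1{4\beta}\|\nabla f(x_t)\|^2-\frac\beta2\|x_{t+1}-x_t\|^2+\frac1{4\beta}\|g_t-\nabla f(x_t)\|^2.
\]
By the PL condition, $\Delta_{t+1}\le q\Delta_t-\frac\beta2Z_t+\frac1{4\beta}V_t$.

For $1\le t<K$, the increment $g_t-g_{t-1}$ is conditionally unbiased for $\nabla f(x_t)-\nabla f(x_{t-1})$. Lemma \ref{lem:moments} and \eqref{eq:A3} give $V_t\le V_{t-1}+\frac{\beta^2}{2K}Z_{t-1}$. Thus $V_t\le V_0+\frac{\beta^2}{2K}Z$ for all $t<K$. By \eqref{eq:K}, $q^{K-1}\ge1/2$. Unrolling the recursion gives
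\[
\Delta_K\le q^K\Delta_0-\frac\beta4Z+\frac K{4\beta}V_0+\frac\beta8Z.
\]
Now use $\EE\|x_K-x_0\|^2\le KZ$ and $q^K\le e^{-K/(2\kappa)}\le1-K/(4\kappa)$.
\end{proof}

\begin{theorem}\label{thm:conv}
On every instance in $\mathcal F$, \alg{} satisfies $\EE[f(x_0)-f^*]\le2u$ between epochs. In particular it is $\epsilon$-accurate, and if an epoch ends after $T$ steps in total, the expected error is then at most $2e^{-T/(8\kappa)}\Delta$.
\end{theorem}
\begin{proof}
While $r(u)<s_*$, the table is zero and $s=r(u)$. Lemma \ref{lem:moments} and \eqref{eq:A2} give $V_0\le\mu u/34$. If $\Delta_0\le u$, Lemma \ref{lem:epoch} then gives $\Delta_K\le(1-K/(8\kappa))u$. So $\Delta_0\le u$ holds up to and including the start of the first epoch with $r(u)\ge s_*$.

From that epoch on, $s=s_*$ and $K$ are constant, and $n\le s_*\le K^2\Lambda\le4s_*$. Define
\[
\omega=\frac1{16K\beta\Lambda},\qquad H=\EE\Big[\frac1n\sum_i\|\nabla f_i(x_0)-h_i\|^2\Big],
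\]
where $H$ is evaluated just before line 5. Smoothness implies $\|\nabla f\|^2\le2\beta(f-f^*)$. Hence, after the table is first filled in line 4,
\[
H\le\frac n{r(u)}(\sigma^2+2\beta u)\le n\mu u+2\beta u,
\qquad
\omega H\le\frac{Ku}{16\kappa}+\frac u8\le u.
\]
Thus $\Delta_0+\omega H\le2u$ at that moment.

In this and each later epoch, Lemma \ref{lem:moments} gives $V_0\le H/(34s_*)$. Therefore
\[
\frac K{4\beta}V_0=4K^2\Lambda\omega V_0\le\frac{16}{34}\,\omega H.
\]
Line 6 misses each index with probability at most $1/68$. By \eqref{eq:A3}, the next value of $H$ satisfies
\[
H^+\le\frac H{34}+2L^2\,\EE\|x_K-x_0\|^2.
\]
Since $2L^2\omega=\beta/(8K)$, Lemma \ref{lem:epoch} yields
\[
\Delta_K+\omega H^+\le\Big(1-\frac K{4\kappa}\Big)\Delta_0+\frac12\omega H\le\Big(1-\frac K{8\kappa}\Big)(\Delta_0+\omega H).
\]
So the bound $\Delta_0+\omega H\le2u$ is preserved.
\end{proof}

\section{Probabilistic Runtime Analysis}

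As components are collected, more workers become available for each one that remains. The missing fraction then falls at a tower rate, until storage limits the number of copies.

\begin{lemma}\label{lem:collect}
The expected duration of $\collect(b)$ is $O(\tau(b))$.
\end{lemma}
\begin{proof}
The $a$-th smallest of $j$ independent standard exponentials has mean $\sum_{i=0}^{a-1}1/(j-i)$. If $b\le n$, then $k(b)\le\min\{\lceil n/2\rceil,1+b\}$. The call then ends in its first phase, after expected time at most $1+2k(b)/(n\lambda)\le2\tau(b)$.

Now let $b>n$ and $m=m(b)$, so that $\tau(b)\ge1/\lambda$. For a phase that begins with $j$ missing components, put $y=n/j$. Since $j>n-k(b)$, we have $j>n^2/(n+b)$. Hence $1\le y\le2m$. The value of $y$ at least doubles from each phase to the next. For the analysis, let the last phase also run to its end.

The sum above is at most $1$ for $a=\lceil j/2\rceil$. By \eqref{eq:iid}, a phase has conditional expected duration at most
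\[
2+\frac1{\lambda D(j)}\le2+\frac{32}\lambda\Big(\frac1y+\frac1c\Big).
\]
Because $y$ doubles, the last terms sum over all phases to at most $\frac{32}\lambda\big(2+\log_2(4m)/c\big)=O(\tau(b))$. It remains to bound the expected number of phases.

After two time units, each of the $j$ components is still missing with probability $e^{-\lambda D(j)}$. Call the phase \emph{good} if at most $2je^{-\lambda D(j)}$ are missing at its end. By Markov's inequality, each phase is good with conditional probability at least $1/2$. If a good phase is followed by a phase with value $y'$, then
\[
\log(y'/y)\ge\max\{\log2,\ \lambda D(j)-\log2\}\ge\frac{\lambda D(j)}2\ge\frac{\lambda\min\{c,y\}}{64}.
\]
We count the good phases in three ranges.
\begin{itemize}
\item By doubling, $O(\log(2/\lambda))$ of them have $y\le(128/\lambda)^2$.
\item At most $1+64\log(2m)/(c\lambda)$ of them have $y>c$.
\item In the remaining range, $\log y'\ge2\sqrt y$, that is, $\sqrt{y'}\ge e^{\sqrt y}$. This range contains at most $1+\log^*(2m)$ good phases.
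\end{itemize}
So there are always $O(\tau(b))$ good phases. The expected number of phases is at most twice the expected number of good ones.
\end{proof}

With $\tau$ from \eqref{eq:tau} and $r,B$ from \eqref{eq:B}, define
\begin{equation}\label{eq:T}
\mathcal T(\epsilon)=\tau(r(\Delta))+\kappa\int_\epsilon^\Delta\tau(B(u))\,\frac{du}u.
\end{equation}

\begin{theorem}\label{thm:upper}
For every $0<\epsilon\le\Delta/2$, \alg{} is $\epsilon$-accurate and has expected runtime $O(\mathcal T(\epsilon))$.
\end{theorem}
\begin{proof}
Accuracy is Theorem \ref{thm:conv}. We claim that, apart from line 4, an epoch takes expected time $O(K\tau(B))$, where $B=B(u)$. If $s\le\Lambda$, then $K=1$ and $B=s$, so the claim follows from Lemma \ref{lem:collect} and \eqref{eq:doubling}. Otherwise $\Lambda<s\le n$ and $B=\sqrt{\Lambda s}$. Then $K\Lambda\le2B$, so each inner call takes expected time $O(\tau(B))$. Also $s\le KB$ and $\tau$ is affine on $[0,n]$, so $\tau(s)\le K\tau(B)$. This proves the claim.

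Let $u^+=(1-K/(8\kappa))u$, and note that $u^+\ge3u/4$. Since $\tau(B(\cdot))$ is nonincreasing,
\[
K\tau(B(u))\le8\kappa\int_{u^+}^u\tau(B(v))\,\frac{dv}v.
\]
These intervals have disjoint interiors and lie in $[3\epsilon/8,\Delta]$. By \eqref{eq:doubling} and $B(v/4)\le4B(v)$, the integral over $[3\epsilon/8,\epsilon]$ is at most $C$ times the integral over $[\epsilon,2\epsilon]$.

The call in line 4 is made at most once. In the first epoch it costs $O(\tau(r(\Delta)))$. In a later epoch we have $r(u)\le4s_*/3$, so it costs $O(\tau(s))=O(K\tau(B))$.
\end{proof}

\begin{corollary}\label{cor}
Let $L=\infty$, $\lambda=1/c$ and $\epsilon\le\Delta/2$. The expected runtime of \alg{} is
\[
O\Big(\kappa\log\frac\Delta\epsilon\cdot\Big(c+\log\min\Big\{n,\ 1+\frac{\sigma^2}{n\mu\epsilon}\Big\}\Big)\Big).
\]
For $\epsilon\ge\epsilon_0$, this is $O(c\kappa\log(\Delta/\epsilon))$.
\end{corollary}
\begin{proof}
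We have $\mathcal T(\epsilon)=O\big(\kappa\log(\Delta/\epsilon)\,\tau(r(\epsilon))\big)$ and $\tau(b)=O(c+\log m(b))$. If $\epsilon\ge\epsilon_0$, then $\sigma^2/(n\mu\epsilon)\le e^c$.
\end{proof}

This improves \eqref{eq:source} by a factor of order $c$ or more, and it removes the restriction $\epsilon\ge\epsilon_0$.

\section{Runtime Lower Bound}

We now show that $\mathcal T(\epsilon)$ is optimal. First we prove that collecting $k(b)$ components takes time $\Omega(\tau(b))$. We then build instances that force many such collections to happen one after another.

\subsection{The Time to Collect Components}

We realize the delays as follows. Each worker has an independent Poisson clock of rate $\lambda$, whose rings carry independent uniform marks in $[0,1]$. A job of size $p$ issued at time $t$ returns at the first ring after $t+p$ with mark at most $1/p$. By thinning and memorylessness, the run has the correct law.

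\begin{lemma}\label{lem:time}
There is an absolute constant $\alpha_1>0$ with the following property. Fix a placement, a rule for issuing jobs that does not see the future of the clocks, a stopping time $t_0$, and $b\ge0$. Given the history up to $t_0<\infty$, with probability at least $1/2$ the jobs issued at or after $t_0$ return fewer than $k(b)$ distinct components by time $t_0+\alpha_1\tau(b)$.
\end{lemma}
\begin{proof}
By the strong Markov property, we may take $t_0=0$ and disregard earlier jobs. The function $\tau$ is a sum of four terms, and it suffices to prove the claim for each term separately.

No job returns by time $1$, which handles the constant term. A job of size $p$ returns $p$ evaluations at rate at most $\lambda/p$. So at most $n\lambda t$ evaluations return by time $t$ in expectation. Markov's inequality handles the time
\[
\frac{k(b)}{2n\lambda}\ge\frac{1+\min\{b,n\}}{6n\lambda}.
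\]
If $m=m(b)>1$, this time is at least $1/(6\lambda)$. For the other two terms, we may therefore assume that $m$ exceeds a large absolute constant. Since $n-k(b)<n/m$, it is enough to show that at least $n/m$ components remain missing.

We use the following fact. Suppose that each of at least $N_0$ components is associated with a set of at most $D_1$ workers, and each worker lies in at most $D_2$ of these sets, where $D_1,D_2\ge1$. Put
\[
\nu=\frac{N_0\,e^{-\lambda D_1t}}{D_1D_2}.
\]
Then, with probability at least $1-4/\nu$, at least $\nu/2$ of these components have no associated clock ring during the next $t$ time units. To see this, greedily select at least $N_0/(D_1D_2)$ components with pairwise disjoint sets. Their sets are silent independently, each with probability at least $e^{-\lambda D_1t}$. Now apply Chebyshev's inequality.

\emph{The term $\log m/(c\lambda)$.} If $c\ge\log m$, this term is already covered. Otherwise, note that at least $n/2$ components are stored on at most $2c$ workers each. Apply the fact with $D_1=2c$, $D_2=c$ and $t=\log m/(4c\lambda)$. For large $m$,
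\[
\nu=\frac n{4c^2\sqrt m}\ge\frac{8n}m\ge8,
\]
which proves the claim.

\emph{The term $\log^*m$.} Let $T=\lfloor\frac14\log^*m\rfloor$, $y_0=T$ and $y_{t+1}=\exp(\exp y_t)$. Then $\log^*y_T\le3T<\log^*m$, so $y_T\le m\le n$. Suppose that at least $n/y$ components are missing at an integer time $t<T$, where $y=y_t$. This holds at $t=0$.

A job that returns in $(t,t+1]$ is already running at time $t$ and has size at most $T\le y$. Associate with each missing component the workers whose job at time $t$ contains it and has size at most $T$. There are at most $ny$ such incidences. Hence at least $n/(2y)$ missing components have at most $2y^2$ associated workers. Apply the fact over one time unit, with $D_1=2y^2$ and $D_2=y$. Since $\lambda\le1$ and $y$ is large,
\[
\nu\ge\frac{ne^{-2y^2}}{4y^4}\ge\frac{8yn}{y_{t+1}}\ge8T.
\]
So at least $n/y_{t+1}$ components are missing at time $t+1$, except with conditional probability $1/(2T)$. A union bound over $t<T$ finishes the proof.
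\end{proof}

\subsection{The Hard Instances}

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. On $\real^d$, define
\[
\psi(z)=\chi(\|z\|^2)^2,\qquad \rho(z)=z\,\psi(z/R).
\]
With constants independent of $d$, we have
\begin{equation}\label{eq:psi}
\|\nabla\psi\|\le C\sqrt\psi,\qquad\|\nabla^2\psi\|\le C,\qquad\langle\nabla\psi(z),z\rangle\le0.
\end{equation}
Also $\rho(z)=z$ for $\|z\|\le R/4$, and $\|\rho\|\le R/2$ everywhere. In operator norm, $\|\nabla\rho\|\le C$ and $\|\nabla^2\rho\|\le C/R$. Fix an absolute constant $R\ge12$ for which $\|\nabla^2\rho\|\le1/4$.

Take integers $M,P\ge1$ and numbers $b_1,\dots,b_P\ge0$, and set $b_{P+1}=0$. The variable $x$ consists of $N=(P+1)M$ blocks $x_j\in\real^d$. They are divided into consecutive \emph{stages} $I_1,\dots,I_{P+1}$ of $M$ blocks each. A block $j\in I_\ell$ has scale $a_j=2^{-\ell}$ and carries vectors $w_{1j},\dots,w_{nj}\in\real^d$ with mean $v_j$. We call the vectors \emph{admissible} if $\|v_j\|\le2$ and $\|w_{ij}-v_j\|\le2\sqrt{b_\ell}$ for all $i$, $\ell$ and $j\in I_\ell$. Write
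\[
z_j=x_j/a_j,\qquad\psi_0=1,\qquad\psi_j=\psi(z_j-v_j),\qquad Q_j=\sum_{j'\in I_\ell,\ j'\ge j}\psi_{j'}\quad(j\in I_\ell).
\]
Define
\begin{align*}
F(x)&=\sum_{j=1}^Na_j^2\Big[\tfrac12\|z_j\|^2-\psi_{j-1}\big(R+\langle v_j,\rho(z_j)\rangle\big)\Big],\\
F_i(x)&=F(x)-\sum_\ell G_{i\ell}(x),\qquad G_{i\ell}(x)=4^{-\ell}\sum_{j\in I_\ell}\psi_{j-1}e^{-Q_j}\langle w_{ij}-v_j,\rho(z_j)\rangle.
\end{align*}
Then $F=\frac1n\sum_iF_i$. The gate $\psi_{j-1}$ hides block $j$ until $v_{j-1}$ has been located. The factor $e^{-Q_j}$ keeps the heterogeneity from growing with $M$.

\begin{lemma}\label{lem:instance}
There is an absolute constant $C_1\ge1$ such that, for admissible vectors, $F$ is minimized at $x^*=(a_jv_j)_j$ and the following hold everywhere:
\begin{enumerate}
\item $\|\nabla^2F\|\le C_1$ and $F(0)-F^*\le C_1M$.
\item $\frac14\|x-x^*\|^2\le F(x)-F^*\le C_1M\|\nabla F(x)\|^2$.
\item $\|\nabla(F_i-F)\|^2\le C_1\sum_\ell4^{-\ell}b_\ell$ and $\|\nabla^2(F_i-F)\|\le C_1\max_\ell\sqrt{b_\ell}$ for each $i$.
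\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_j=R+\langle v_j,\rho(z_j)\rangle\in[0,2R]$ and $\phi_j(z_j)=\frac12\|z_j\|^2-A_j$. The function $\phi_j$ is $\frac12$-strongly convex with minimizer $v_j$, and
\[
F=\sum_ja_j^2\big[\phi_j(z_j)+(1-\psi_{j-1})A_j\big].
\]
The terms $(1-\psi_{j-1})A_j$ are nonnegative and vanish at $x^*$. So $x^*$ is the minimizer, and the first inequality of part 2 holds. The $j$-th summand depends only on $x_{j-1}$ and $x_j$. Its Hessian has norm at most $C$ because $a_j\le a_{j-1}$. Hence $\|\nabla^2F\|\le C$ and $F(x)-F^*\le C\|x-x^*\|^2$. Part 1 follows, since $\|x^*\|^2\le4M/3$.

The gradient in block $j$ is given by
\[
\frac{\nabla_jF}{a_j}=\nabla\phi_j(z_j)+(1-\psi_{j-1})\nabla\rho(z_j)^\top v_j-\frac{a_{j+1}^2}{a_j^2}A_{j+1}\nabla\psi(z_j-v_j),
\]
where the last term is absent for $j=N$. Take the inner product with $z_j-v_j$. The first term contributes at least $\frac12\|z_j-v_j\|^2$, and the last contributes a nonnegative amount by \eqref{eq:psi}. Therefore
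\begin{equation}\label{eq:block}
\|x_j-x_j^*\|\le2\|\nabla_jF\|+Ca_j(1-\psi_{j-1}).
\end{equation}
If all $\psi_j$ equal $1$, this gives $\|x-x^*\|\le2\|\nabla F\|$. Otherwise, let $J$ be the first index with $\psi_J<1$. Then $\|z_J-v_J\|>1/4$, so \eqref{eq:block} gives $a_J\le8\|\nabla_JF\|$. The last term of \eqref{eq:block} vanishes for $j\le J$, and $\sum_{j>J}a_j^2\le\frac43Ma_J^2$. In both cases $\|x-x^*\|^2\le CM\|\nabla F\|^2$. This completes part 2.

For part 3, fix $i$ and a stage $\ell$ with $b_\ell>0$. Write $G_{i\ell}=4^{-\ell}\sqrt{b_\ell}\sum_{j\in I_\ell}Y_je^{-Q_j}$, where $Y_j=\psi_{j-1}\langle w_{ij}-v_j,\rho(z_j)\rangle/\sqrt{b_\ell}$. Let primes denote derivatives in the $z$ coordinates along a unit vector $(\zeta_j)_j$. Put $\zeta_0=0$ and $\eta_j=\|\zeta_{j-1}\|+\|\zeta_j\|$, so that $\sum_j\eta_j^2\le4$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
|Y_j|\le C\psi_{j-1},\quad|Y_j'|\le C\sqrt{\psi_{j-1}}\,\eta_j,\quad|Y_j''|\le C\eta_j^2,\quad|Q_j'|\le C\sqrt{Q_j},\quad|Q_j''|\le C.
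\]
So $e^{-Q_j}$ and its first two derivatives are at most $Ce^{-Q_j/2}$ in absolute value. The first two derivatives of $Y_je^{-Q_j}$ are then at most $C(\psi_{j-1}e^{-Q_j/2}+\eta_j^2)$ in absolute value. Unless $j$ is first in its stage, $\psi_{j-1}=Q_{j-1}-Q_j\le1$. Hence
\[
\sum_{j\in I_\ell}\psi_{j-1}e^{-Q_j/2}\le1+e^{1/2}\int_0^\infty e^{-t/2}\,dt\le C.
\]
Passing to the $x$ coordinates costs a factor of at most $2^\ell$ per derivative. Thus $\|\nabla G_{i\ell}\|\le C2^{-\ell}\sqrt{b_\ell}$ and $\|\nabla^2G_{i\ell}\|\le C\sqrt{b_\ell}$. The functions $G_{i\ell}$ with $\ell$ of the same parity depend on disjoint sets of blocks, and part 3 follows.
\end{proof}

\subsection{Collections Must Be Sequential}

We now choose the vectors at random. For $j\in I_\ell$, draw independent $v_j\sim N(0,I/d)$ and $\xi_{ij}\sim N(0,b_\ell I/d)$, and set
\begin{equation}\label{eq:gauss}
w_{ij}=v_j+\xi_{ij}-\frac1n\sum_{i'}\xi_{i'j}.
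\end{equation}
The vectors are admissible with probability tending to $1$ as $d\to\infty$. Let $\gamma_d$ be the probability that a chi-squared variable with $d$ degrees of freedom is at most $d/2$. Then $\gamma_d\to0$.

\begin{lemma}\label{lem:gauss}
Let $j\in I_\ell$, and let $S\subseteq[n]$ have $|S|<k(b_\ell)$. Given $(w_{ij})_{i\in S}$, every ball of radius $1/2$ contains $v_j$ with probability at most $\gamma_d$.
\end{lemma}
\begin{proof}
Suppose that $S$ is nonempty, so that $|S|<nb_\ell/(n+b_\ell)$. The mean of the observed vectors is $v_j$ plus independent Gaussian noise of covariance
\[
\frac{b_\ell}d\Big(\frac1{|S|}-\frac1n\Big)I\succeq\frac Id.
\]
The deviations of the observed vectors from their mean are independent of the pair formed by $v_j$ and this noise. So the conditional law of $v_j$ is an isotropic Gaussian with covariance at least $I/(2d)$. The same is true if $S$ is empty. A ball of given radius has the largest mass when it is centered at the mean, and this mass is at most $\gamma_d$.
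\end{proof}

The lemma remains valid when vectors are exposed adaptively, provided that each choice depends only on the vectors already exposed and on independent randomness. Once that randomness is fixed, the event that a given sequence of indices was chosen is determined by the values at those indices. It therefore adds no conditioning.

\begin{lemma}\label{lem:seq}
Let $T_0=\frac{\alpha_1M}4\sum_{\ell=1}^P\tau(b_\ell)$. For every protocol, there are $d$ and admissible vectors such that the following holds with probability at least $0.3$. When run on $(F_i)$, the protocol either runs longer than $T_0$ or outputs a point with $F-F^*\ge4^{-P}M/64$.
\end{lemma}
\begin{proof}
Let $F_i^J$ be $F_i$ with $\psi_j$ replaced by $0$ for all $j>J$. In $F_i^J$, block $J+1$ contributes
\[
a_{J+1}^2\Big[\tfrac12\|z_{J+1}\|^2-\psi_J\big(R+\langle w_{i,J+1},\rho(z_{J+1})\rangle\big)\Big],
\]
and each later block contributes $\frac12\|x_j\|^2$. So $F_i^J$ is determined by the vectors of blocks $1,\dots,J$ and the single vector $w_{i,J+1}$. Call $x$ \emph{$J$-blind} if $\|z_j-v_j\|>1/2$ for all $j>J$. Near such a point, $F_i^J=F_i$.

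Draw the vectors by \eqref{eq:gauss} and consider an auxiliary run with a \emph{level} $J$, initially $0$. A job issued at level $J$ is answered using the functions $F_i^J$. If $J+1\in I_\ell$, the level rises to $J+1$ once the jobs issued at level $J$ have returned at least $k(b_\ell)$ distinct components. We extend the protocol arbitrarily to histories on which it is undefined. If it stops, the level stays fixed forever.

\emph{The auxiliary run agrees with the true run.} Condition on the clocks and the coins of the protocol. At most $nT_0$ jobs return by time $T_0$. Consider the start of the auxiliary run, or the moment just after one of these returns, and let $J$ be the level. Expose all vectors of blocks $1,\dots,J$. Also expose $w_{i,J+1}$ for each $i$ returned so far by a job issued at level $J$. This is an adaptive exposure as above, and Lemma \ref{lem:gauss} applies to every block $j>J$.

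The exposed vectors determine the run until the next return. Consider the points in the jobs of size at most $T_0$ that are running just before that return, together with the output if it is made first. There are at most $nT_0+1$ such points. Each fails to be $J$-blind with conditional probability at most $N\gamma_d$.

Any job that returns by $T_0$ has size at most $T_0$. It is running just before the first return that follows its issue, when the level has not yet changed. So, except with probability $(nT_0+1)^2N\gamma_d$, all its points are blind for the level at which it was issued, simultaneously for all such jobs. On the same event, an output made by $T_0$ is blind for the current level. The true and auxiliary runs then coincide up to time $T_0$.

\emph{The level rises slowly.} For $j\in I_\ell$ with $\ell\le P$, let $t_j=\alpha_1\tau(b_\ell)$. Let $X_j$ indicate that level $j-1$ either lasts at least $t_j$ or is never reached. Lemma \ref{lem:time} gives $\EE X_j\ge1/2$. The variable $X=\sum_{j\le PM}t_jX_j$ lies in $[0,4T_0]$ and has mean at least $2T_0$. Hence $\PP[X>T_0]\ge1/3$. On this event, the level at time $T_0$ is less than $PM$.

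For large $d$, with probability at least $0.3$ both events occur and the vectors are admissible. An output made by $T_0$ then has $\|z_j-v_j\|>1/2$ for all $j\in I_{P+1}$. By Lemma \ref{lem:instance}, its error is at least $M4^{-(P+1)}/16$. Averaging over the vectors gives a fixed admissible choice.
\end{proof}

\subsection{The Optimal Runtime}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that, if $\kappa\ge C_0$ and $0<\epsilon\le\Delta/C_0$, every $\epsilon$-accurate protocol has expected runtime $\Omega(\mathcal T(\epsilon))$ on some instance in $\mathcal F$. Hence the optimal worst-case expected runtime is $\Theta(\mathcal T(\epsilon))$.
\end{theorem}
\begin{proof}
Let $T^*$ be the supremum over $\mathcal F$ of the expected runtime of the protocol. Take $C_0$ large, and put
\[
P=\Big\lfloor\log_4\frac\Delta{640C_1\epsilon}\Big\rfloor\ge1.
\]
Let $r_\ell,s_\ell,B_\ell$ be the values of $r,s,B$ at $u=4^{-\ell}\Delta$.

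\emph{Step 1: scaling.} Suppose that $\beta'$ and $b_1,\dots,b_P$ satisfy
\begin{equation}\label{eq:cond}
2C_1^2\mu\le\beta'\le\frac\beta2,\qquad\sum_\ell\frac{b_\ell}{r_\ell}\le\frac1{4C_1},\qquad\beta'\max_\ell\sqrt{b_\ell}\le\frac L2.
\end{equation}
We claim that
\begin{equation}\label{eq:scaled}
T^*=\Omega\Big(\frac{\beta'}\mu\sum_{\ell=1}^P\tau(b_\ell)\Big).
\end{equation}
Set $M=\lfloor\beta'/(2C_1^2\mu)\rfloor$, $\Gamma=\Delta/(C_1M)$ and $f_i(x)=\Gamma F_i\big(x\sqrt{\beta'/(C_1\Gamma)}\big)$. This multiplies values by $\Gamma$, Hessians by $\beta'/C_1$, and squared gradient norms by $\Delta\beta'/(C_1^2M)\in[2\mu\Delta,4\mu\Delta]$. By Lemma \ref{lem:instance}, $f$ is $\beta'$-smooth and $\mu$-PL, with $f(0)-f^*\le\Delta$. Moreover,
\[
\|\nabla f_i-\nabla f\|^2\le4C_1\sigma^2\sum_\ell\frac{b_\ell}{r_\ell}\le\sigma^2,\qquad\|\nabla^2f_i\|\le\beta'+\beta'\max_\ell\sqrt{b_\ell}\le L.
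\]
So every admissible choice gives an instance in $\mathcal F$. The error threshold of Lemma \ref{lem:seq} becomes $4^{-P}\Delta/(64C_1)\ge10\epsilon$. By Markov's inequality, the output has so large an error with probability at most $0.1$. On the instance given by that lemma, the runtime thus exceeds $T_0$ with probability at least $0.2$. This proves \eqref{eq:scaled}.

\emph{Step 2: two choices of parameters.} Taking $\beta'=\beta/2$ and all $b_\ell=0$ gives
\begin{equation}\label{eq:lb1}
T^*=\Omega(\kappa P\tau(0)).
\end{equation}
Next, let $\bar r=\min\{n,r_P\}$ and $\mathcal A=\{1\le\ell\le P:r_\ell\ge\bar r\}$. Then $P\in\mathcal A$, and $s_\ell\ge\bar r$ for $\ell\in\mathcal A$. With $\alpha_0=1/(16C_1^4)$, choose
\[
\beta'=\frac12\min\Big\{\beta,\frac L{\sqrt{\alpha_0s_P}}\Big\},\qquad
b_\ell=\begin{cases}\alpha_0\sqrt{\bar rs_\ell},&\ell\in\mathcal A,\\0,&\ell\notin\mathcal A.\end{cases}
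\]
The first condition in \eqref{eq:cond} holds because $L/\sqrt{s_P}\ge\min\{L/\sqrt n,\beta\}\ge\mu$. The second holds because
\[
\sum_\ell\frac{b_\ell}{r_\ell}\le\alpha_0\sum_{\ell\in\mathcal A}\sqrt{\bar r/r_\ell}\le2\alpha_0.
\]
The third holds because $b_\ell\le\alpha_0s_P$.

Let $\ell\in\mathcal A$. If $s_\ell\le n$, then $s_\ell=\bar r$. If $s_\ell>n$, then $\bar r=n$ and $m(\sqrt{ns_\ell})\ge\sqrt{m(s_\ell)}$. Using \eqref{eq:doubling} and $\log^*y\le1+\log^*\sqrt y$, we get $\tau(b_\ell)=\Omega(\tau(s_\ell))$ in both cases. Put $\theta=\min\{1,\sqrt{\Lambda/s_P}\}$. Since $\beta'\ge\theta\beta/2$, \eqref{eq:scaled} gives
\begin{equation}\label{eq:lb2}
T^*=\Omega\Big(\kappa\theta\sum_{\ell\in\mathcal A}\tau(s_\ell)\Big).
\end{equation}

\emph{Step 3: comparison with the integral.} Let $\ell\in\mathcal A$. If $\Lambda\ge n$, then $\theta=1$ and $B_\ell=s_\ell$. If $\Lambda<n$, then $s_\ell=s_P=\bar r\le n$ and $B_\ell=\theta s_\ell$. Since $\tau$ is affine on $[0,n]$, both cases give
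\[
\tau(B_\ell)\le\tau(0)+\theta\tau(s_\ell).
\]
For $\ell\notin\mathcal A$, we have $s_\ell=r_\ell<\bar r$, and so
\[
B_\ell\le\sqrt{r_\ell/\bar r}\,\min\{\bar r,\sqrt{\Lambda\bar r}\}\le\sqrt{r_\ell/\bar r}\,\min\{n,B_P\}.
\]
The factors $\sqrt{r_\ell/\bar r}$ sum to at most $2$. Hence $\sum_{\ell\notin\mathcal A}\tau(B_\ell)\le P\tau(0)+2\tau(B_P)$. Together with \eqref{eq:lb1} and \eqref{eq:lb2}, these estimates show that $T^*=\Omega(\kappa\sum_{\ell=1}^P\tau(B_\ell))$. Finally, $4^{-P}\Delta\le2560C_1\epsilon$, so monotonicity and \eqref{eq:doubling} give
\[
\int_\epsilon^\Delta\tau(B(u))\,\frac{du}u\le C\sum_{\ell=1}^P\tau(B_\ell).
\]

\emph{Step 4: the term $\tau(r(\Delta))$.} Draw a single block of vectors $v,w_1,\dots,w_n$ as in \eqref{eq:gauss}, with $b=r(\Delta)/2$. Set
\[
f_i(x)=\frac\Delta2\Big(\frac12\|z\|^2-\langle w_i,z\rangle\Big),\qquad z=x\sqrt{2\mu/\Delta}.
\]
Each $f_i$ has Hessian $\mu I$, and $f-f^*=\frac\Delta4\|z-v\|^2$. For admissible vectors, $f(0)-f^*\le\Delta$ and $\|\nabla f_i-\nabla f\|^2\le2\mu\Delta b=\sigma^2$. So the instance lies in $\mathcal F$.

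An evaluation of $f_i$ reveals only $w_i$. By Lemma \ref{lem:gauss}, the probability of outputting a point with $\|z-v\|\le1/2$ before $k(b)$ distinct components have returned is at most $\gamma_d$. Apply Lemma \ref{lem:time}, take $d$ large and average over the vectors. On some admissible instance, with probability at least $0.3$, the protocol either runs longer than $\alpha_1\tau(b)$ or has error at least $\Delta/16\ge10\epsilon$. As in Step 1, $T^*=\Omega(\tau(b))=\Omega(\tau(r(\Delta)))$.
\end{proof}

As $u\to0$, $B(u)$ tends to $\max\{\Lambda,\sqrt{n\Lambda}\}$, and $\tau(B(u))$ is eventually constant. Substituting this limit in \eqref{eq:tau} gives \eqref{eq:limit}.

\section{Conclusion}

In the shifted exponential model, the optimal time to minimize a smooth PL finite sum with storage $c$ is $\Theta(\mathcal T(\epsilon))$. Adaptive replication attains it, so in the worst case coding can save at most a constant factor more.

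Our bounds match for $L\ge\max\{\beta,\sqrt n\mu\}$. For smaller $L$, the upper bound applies with $L$ raised to this threshold, but we do not claim that it is tight. The hard instances are high-dimensional and need not be convex, so convex problems may admit faster methods. Like \cite{wcp}, we draw a fresh delay for each job and do not charge separately for communication. Since \alg{} may use several phases per step, it would be useful to find the optimal runtime when messages are costly or workers stay slow for long periods.

\end{document}
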